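\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Qsym}{Q_{\mathrm{sym}}}
\DeclareMathOperator{\Ldim}{Ldim}

\title{Littlestone dimension and random counterexamples\\ in arbitrary concept classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{CFR} showed that a finite class of Littlestone dimension $d$ can be learned from at most $2d$ random counterexamples in expectation, and that this can fail for infinite classes. We determine exactly how far their theorem extends. First, a class of any cardinality has bounded expected cost under each distribution if and only if it has finite Littlestone dimension and is countably saturated. Twice the randomized Littlestone dimension, which is at most $2d$, then bounds the cost. For a fixed distribution, the optimal cost of any class equals the supremum of the costs of its finite sets of targets if the class is metrically complete, and is infinite otherwise. Second, for random targets we replace their $\tilde O(d)$ bound by the sharp bound $2d$. Third, we determine up to an absolute constant the cost of every countable class against the symmetric teachers of \citet{BLMMN}, who treated finite classes. A second parameter is needed: the adversarial query complexity of the limit points of the class.
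\end{abstract}

\section{Introduction}

An equivalence query asks a teacher whether a proposed concept is the unknown target, and a wrong proposal is answered with a point on which it errs. When proposals must come from the class being learned, a hostile teacher can make very simple classes expensive. With $n$ singletons, for instance, it can rule out just one concept per query.

\citet{AD} found that this difficulty disappears when counterexamples are random. Let $\mc C$ be a class of subsets of $X$, and let $\mu$ be a known distribution on $X$. Their teacher answers a wrong query $A\in\mc C$ by sampling from $\mu$ conditioned on the set where $A$ and the target differ. They proved that $\log_2|\mc C|$ counterexamples suffice in expectation, and \citet{Bhatia} gave simpler algorithms with bounds of the same order. \citet{CFR} proved the bound $2\Ldim(\mc C)$, where $\Ldim$ is the dimension of \citet{Littlestone}. Most recently, \citet{BLMMN} obtained $O(\Ldim(\mc C))$ for every \emph{symmetric} teacher, meaning one whose answer depends on the query and the target only as an unordered pair. They also showed that for each class some symmetric teacher forces $\Omega(\Ldim(\mc C))$.

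All of these upper bounds are for finite classes. Both \citet{CFR} and \citet{BLMMN} exhibit an infinite class of dimension one for which no bound holds uniformly over targets. This leaves two questions.
\begin{itemize}
\item Which classes can be learned from a bounded expected number of random counterexamples, and at what cost?
\item What governs the cost against symmetric teachers when the class is infinite?
\end{itemize}
We answer the first question for all classes and the second for all countable classes on countable domains. Our bounds use $R(\mc C)$, twice the randomized Littlestone dimension of \citet{FHMM}, which satisfies
\[
\Ldim(\mc C)\le R(\mc C)\le\min\{2\Ldim(\mc C),\ \log_2|\mc C|\}.
\]

In Section~\ref{sec:random} we fix $\mu$ and measure the distance between two concepts by the mass of their symmetric difference. If $\mc C$ is complete for this distance, a deterministic learner needs at most $R(\mc C)$ counterexamples in expectation. Finite classes are complete, so this contains the bounds of \citet{AD} and \citet{CFR}, constants included. If $\mc C$ is not complete, no learner has bounded cost. We also prove, with no assumption on dimension, that the optimal cost of a complete class is \emph{exactly} the supremum of the optimal costs of its finite sets of targets.

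In Section~\ref{sec:stable} we let $\mu$ vary. A class has bounded cost under each distribution if and only if it has finite Littlestone dimension and realizes every countable sample whose finite parts it realizes. For definable families in $\aleph_1$-saturated structures, this makes learnability from random counterexamples equivalent to stability.

In Section~\ref{sec:targets} the target is random as well. \citet{CFR} proved a bound of $\tilde O(\Ldim(\mc C))$ for countable classes. We prove the bound $R(\mc C)\le 2\Ldim(\mc C)$ for all classes, and show that the constant $2$ is optimal.

In Section~\ref{sec:sym} we turn to symmetric teachers. Let $q$ be the expected number of queries from $\mc C$ needed to identify a \emph{limit point} of $\mc C$ against an unrestricted adversary. The cost $\Qsym(\mc C)$ against the worst symmetric teacher satisfies
\[
\max\{q,\ R(\mc C)/2\}\ \le\ \Qsym(\mc C)\ \le\ q+R(\mc C)+2\sqrt{q\,(R(\mc C)+1)} .
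\]
Thus $\Qsym(\mc C)=\Theta(\Ldim(\mc C)+q)$, and finite classes are the case $q=0$. For infinite classes the two kinds of teacher can be very different. We give a class that costs at most six counterexamples under every $\mu$ but has unbounded cost against a single symmetric teacher.

\section{Random counterexamples and EQ-learning in arbitrary classes}\label{sec:random}

Throughout, $\mc C$ is a nonempty class of measurable subsets of a measurable space $X$, and we identify sets with their indicator functions. In this section $\mu$ is a fixed probability measure on $X$. Write $\Delta(A,B)$ for the symmetric difference and put $\rho(A,B)=\mu(\Delta(A,B))$. We call $\mc C$ \emph{complete} if every $\rho$-Cauchy sequence in $\mc C$ has a $\rho$-limit in $\mc C$.

With target $B\in\mc C$, the teacher accepts a query $A\in\mc C$ if $\rho(A,B)=0$. Otherwise it returns a point drawn from $\mu$ conditioned on $\Delta(A,B)$. The learner knows $\mc C$ and $\mu$, and we place no limit on its computation. Its $t$-th query $A_t$ is a function of a random seed $\omega$ and the earlier counterexamples $x_1,\dots,x_{t-1}$. This function is defined on all sequences of points, and $A_t(x_t)$ is assumed jointly measurable in $(\omega,x_1,\dots,x_t)$.

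\begin{defn}
The \emph{cost} of a learner on a target is the expected number of counterexamples it receives. For $\mc F\subseteq\mc C$, let $Q(\mc F;\mc C,\mu)$ be the infimum, over learners with queries in $\mc C$, of the supremum of their costs on targets in $\mc F$. Put $Q(\mc C,\mu)=Q(\mc C;\mc C,\mu)$.
\end{defn}

Consider finite binary trees in which each internal node is labeled by a point of $X$ and has two outgoing edges, labeled $0$ and $1$. A class \emph{shatters} such a tree if the labeled sample along each branch is realized by a concept. The Littlestone dimension is the supremum of the depths of shattered trees whose leaves all have the same depth.

\begin{defn}
For a nonempty class $\mc V$, let $R(\mc V)$ be the supremum, over trees shattered by $\mc V$, of the expected length of a branch chosen by fair coin tosses.\footnote{The randomized Littlestone dimension of \citet{FHMM} is $R(\mc V)/2$. The properties in Lemma~\ref{lem:R} are known from their work, and we include the short proofs.} Let $\mc V_{x=i}=\{A\in\mc V \mid A(x)=i\}$. When $R(\mc V)<\infty$ and $A\in\mc V$, put
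\[
u_{\mc V}(A,x)=R(\mc V)-R(\mc V_{x=A(x)})\in[0,R(\mc V)].
\]
\end{defn}

\begin{lem}\label{lem:R}
We have $\Ldim(\mc V)\le R(\mc V)\le\min\{2\Ldim(\mc V),\log_2|\mc V|\}$. If $R(\mc V)<\infty$, $A,B\in\mc V$ and $x\in\Delta(A,B)$, then
\begin{equation}\label{eq:u}
u_{\mc V}(A,x)+u_{\mc V}(B,x)\ge2 .
\end{equation}
\end{lem}
\begin{proof}
The lower bound is immediate. For the upper bounds, induct on the size of a shattered tree, a single leaf being trivial. Suppose the root is labeled $x$. If $\Ldim(\mc V)=d<\infty$, the dimensions $d_0,d_1$ of $\mc V_{x=0},\mc V_{x=1}$ are at most $d$ and are not both $d$. So the expected branch length is at most $1+d_0+d_1\le2d$. If these two classes have finite sizes $n_0,n_1$, it is at most $1+\frac12\log_2(n_0n_1)\le\log_2(n_0+n_1)$.

Joining two shattered trees under a root $x$ gives $R(\mc V)\ge1+\frac12(R(\mc V_{x=0})+R(\mc V_{x=1}))$, which is \eqref{eq:u}.
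\end{proof}

The \emph{version space} $\mc V$ consists of the concepts consistent with the counterexamples so far. If the target is $B$, a counterexample $x$ lowers $R(\mc V)$ by $u_{\mc V}(B,x)$. These drops are nonnegative and add up to at most $R(\mc C)$. Taking expectations gives the following.

\begin{lem}\label{lem:drop}
Let $R(\mc C)<\infty$. Suppose that some rounds are marked before their queries are chosen. Suppose also that in each marked round, conditionally on the past, the expected drop in $R(\mc V)$ is at least the probability of a counterexample. Then the expected number of counterexamples in marked rounds is at most $R(\mc C)$.
\end{lem}

We use two classical facts. The first is due to Shelah; see \citet[Theorem~3]{ALMM} for this formulation.

\begin{fact}\label{fact:order}
$\Ldim(\mc C)=\infty$ if and only if for every $n$ there are $y_1,\dots,y_n\in X$ and $B_1,\dots,B_n\in\mc C$ with $y_j\in B_i\Leftrightarrow j\le i$.
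\end{fact}

It follows that finiteness of the dimension is preserved by exchanging the roles of points and concepts. By the pigeonhole principle, it is also preserved by finite unions of classes.

\begin{fact}[\citealp{Dudley}]\label{fact:dudley}
A class of finite VC-dimension, and in particular one of finite Littlestone dimension, is totally bounded under $\rho$ for every $\mu$.
\end{fact}

The next lemma reduces a class of finite dimension to a class on a countable domain. It is a form of the fact, going back to \citet{Keisler}, that a measure on the instances of a stable formula is a countable combination of types.

\begin{lem}\label{lem:atoms}
Let $\Ldim(\mc C)<\infty$. There is a countable family $(Y_i)_{i\in I}$ of disjoint sets of positive measure, with union of full measure, such that every $A\in\mc C$ is almost everywhere equal to a constant $A^*(i)$ on each $Y_i$. The class $\mc C^*=\{A^*\mid A\in\mc C\}\subseteq\{0,1\}^I$ is countable, and $R(\mc C^*)\le R(\mc C)$.
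\end{lem}
\begin{proof}
An uncountable class on a countable domain has infinite Littlestone dimension. Indeed, some point splits it into two uncountable parts, since otherwise deleting a countable part for each point would leave at most one concept. Iterating gives shattered trees of every depth.

By Fact~\ref{fact:dudley}, $\mc C$ has a dense sequence $D_1,D_2,\dots$. Put $\iota(x)=(D_n(x))_{n\in\N}$. The class $\iota(X)\subseteq\{0,1\}^{\N}$ has finite dimension by Fact~\ref{fact:order}, so it is countable. Let the $Y_i$ be the fibres of $\iota$ of positive measure. Each $D_n$ is constant on each $Y_i$, so each $\rho$-limit of the $D_n$ is almost everywhere constant there.

Given a tree shattered by $\mc C^*$, choose finitely many concepts of $\mc C$ witnessing its branches. Replace each label $i$ by a point of $Y_i$ at which every chosen concept $A$ takes the value $A^*(i)$. The new tree is shattered by $\mc C$, so $R(\mc C^*)\le R(\mc C)$. In particular $\mc C^*$ has finite dimension, and is countable by the first paragraph.
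\end{proof}

Give $I$ the weights $w_i=\mu(Y_i)$, so that $\rho(A,B)=\sum_iw_i|A^*(i)-B^*(i)|$. A random counterexample for $A$ and $B$ almost surely lies in some $Y_i$, and its index $i$ is a random counterexample for $A^*$ and $B^*$ under $w$. Hence a learner for $(\mc C^*,w)$ gives a learner for $(\mc C,\mu)$ with the same costs.

\subsection{The least-drop algorithm}

The algorithm works in $\mc C^*$. With version space $\mc V$, it queries a concept $A\in\mc V$ minimizing
\[
s_{\mc V}(A)=\sum_{i\in I}w_i\,u_{\mc V}(A,i).
\]

\begin{thm}\label{thm:upper}
Let $\mc C$ be complete with $\Ldim(\mc C)<\infty$. The least-drop algorithm is well defined, and its cost on every target is at most $R(\mc C)\le 2\Ldim(\mc C)$.
\end{thm}

The function $u$ follows \citet{CFR}, with $R$ in place of $\Ldim$. The idea of optimizing a score and cancelling the points of agreement comes from \citet{Bhatia} and \citet{BLMMN}. In an infinite class the issue is whether the optimum is attained, and Lemma~\ref{lem:atoms} supplies the compactness needed for that.

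\begin{proof}
The metric $\sum_iw_i|A(i)-B(i)|$ induces the product topology on the compact space $\{0,1\}^I$. Since $\mc C^*$ is complete, it is closed, and so every version space $\mc V$ is compact. The function $s_{\mc V}$ is a uniformly convergent sum of functions of one coordinate each. It is therefore continuous, and has a minimizer $A$.

Let $B\in\mc V$ be the target and suppose $B\neq A$. In the inequality $s_{\mc V}(B)\ge s_{\mc V}(A)$, the terms with $A(i)=B(i)$ cancel. By \eqref{eq:u},
\[
\sum_{i\in\Delta(A,B)}w_i\,u_{\mc V}(B,i)\ \ge\ \frac12\sum_{i\in\Delta(A,B)}w_i\bigl(u_{\mc V}(A,i)+u_{\mc V}(B,i)\bigr)\ \ge\sum_{i\in\Delta(A,B)}w_i .
\]
So each counterexample lowers $R(\mc V)$ by at least one in expectation, and Lemma~\ref{lem:drop} applies.
\end{proof}

Even for finite classes this can nearly halve both earlier bounds. Take the sets $S\cup\{b\}$, where $S\subseteq\{1,\dots,d\}$ and $b$ is one of $2^d$ further points. Here $2\Ldim=2d+2$ and $\log_2|\mc C|=2d$. A branch of a shattered tree tests each of $1,\dots,d$ at most once, and tests the further points only until one is labeled $1$. Hence $R\le d+2$.

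\subsection{Completeness and finite sets of targets}

We now drop the assumption on dimension. To compare different targets we use the \emph{blind run} of a learner, in which it is fed independent samples $x_1,x_2,\dots$ from $\mu$, whatever it asks. For a measurable set $B$, put
\[
\lambda_B(A,x)=\frac{|A(x)-B(x)|}{\rho(A,B)},
\]
with value $0$ when $\rho(A,B)=0$. This is the density of the teacher's answer with respect to $\mu$. So if $N$ is the number of counterexamples received with target $B$, then
\begin{equation}\label{eq:blind}
\Pr\nolimits_B(N\ge t)=\E\prod_{i=1}^t\lambda_B(A_i,x_i),
\end{equation}
where the expectation is over the blind run. The cost is the sum of these terms over $t\ge1$. If $\rho(A_i,B)>0$ almost surely for every $i$, then integrating out $x_t,\dots,x_1$ shows that the right side equals $1$.

\begin{lem}\label{lem:incomplete}
If $\mc C$ is not complete, then $Q(\mc C,\mu)=\infty$.
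\end{lem}
\begin{proof}
Take a Cauchy sequence $(B_n)$ with no limit in $\mc C$. Passing to a subsequence, it converges both in $\rho$ and almost everywhere to a measurable set $H$, and $\rho(A,H)>0$ for all $A\in\mc C$. Then $\lambda_{B_n}(A,x)\to\lambda_H(A,x)$ for every $A\in\mc C$ and every $x$ with $B_n(x)\to H(x)$. For any learner and any $t$, Fatou's lemma gives
\[
\liminf_n\Pr\nolimits_{B_n}(N\ge t)\ \ge\ \E\prod_{i=1}^t\lambda_H(A_i,x_i)=1 .\qedhere
\]
\end{proof}

This accounts for the examples of \citet{CFR} and \citet{BLMMN}. Each consists of infinitely many disjoint sets of positive measure, and these converge to the empty set. Once the empty set is added, Theorem~\ref{thm:upper} applies.

\begin{lem}\label{lem:dom}
Let $r\ge0$ and $K\ge1$, and let $\mc F\subseteq\mc C$ be finite with pairwise distances greater than $2r$. Put
\[
m(A,x)=\max\{\lambda_B(A,x)\mid B\in\mc F,\ \rho(A,B)>r\},
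\]
where $\max\emptyset=0$, and suppose $\int m(A,x)\,d\mu(x)\le K$ for all $A\in\mc C$. If $t$ is a positive integer with $|\mc F|\ge2tK^t$, then $Q(\mc F;\mc C,\mu)\ge t/2$.
\end{lem}
\begin{proof}
Fix a learner. Let $p_B$ be the probability, with target $B$, that one of the first $t$ queries is within distance $r$ of $B$. Splitting according to the first such query and changing measure as in \eqref{eq:blind},
\[
p_B\le\sum_{s=1}^t\E\Bigl[\one\{\rho(A_s,B)\le r\}\prod_{i<s}m(A_i,x_i)\Bigr].
\]
A query is within $r$ of at most one member of $\mc F$, so $\sum_{B\in\mc F}p_B\le\sum_{s\le t}K^{s-1}\le|\mc F|/2$. Some $B$ has $p_B\le1/2$, and for this target $\Pr_B(N\ge t)\ge1/2$.
\end{proof}

\begin{thm}\label{thm:transfer}
For every class $\mc C$ and every $\mu$,
\[
Q(\mc C,\mu)=\begin{cases}\sup\{Q(\mc F;\mc C,\mu)\mid\mc F\subseteq\mc C\text{ finite}\}&\text{if $\mc C$ is complete,}\\ \infty&\text{otherwise.}\end{cases}
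\]
\end{thm}

Thus any bound that holds for all finite subclasses passes to a complete class without loss. Lemma~\ref{lem:atoms} is not available here, so we take a limit of the laws of blind runs instead. Changing to a reference measure and treating strategies as joint laws is a device borrowed from partially observed control \citep{FP}.

\begin{proof}
Let $b$ be the supremum in the statement. Clearly $Q(\mc C,\mu)\ge b$. By Lemma~\ref{lem:incomplete}, it remains to find a learner of cost at most $b$ when $\mc C$ is complete and $b<\infty$.

If $\mc C$ had an infinite subset with pairwise distances greater than some $2r>0$, then Lemma~\ref{lem:dom} with $K=1/r$ would give $b=\infty$. So $\mc C$ is totally bounded, and the metric space $M$ obtained by identifying concepts at distance zero is compact.

We first replace $X$ by a compact space. Take a dense sequence $(D_n)$ in $\mc C$, put $\iota(x)=(D_n(x))_n\in Z=\{0,1\}^{\N}$, and let $\nu$ be the image of $\mu$ under $\iota$. For $A\in M$ and $z\in Z$, let $a_m(A,z)$ be the conditional probability of $A$ given that $\iota(x)$ and $z$ agree in their first $m$ coordinates, or $0$ if that event is null. Each $a_m$ is continuous on $M\times Z$, so
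\[
a(A,z)=\one\{\textstyle\limsup_m a_m(A,z)>1/2\}
\]
is Borel. Every concept $A$ is a $\rho$-limit of the $D_n$, so martingale convergence gives $a(A,\iota(x))=A(x)$ for almost every $x$. Define $\kappa_B(A,z)=|a(A,z)-a(B,z)|/\rho(A,B)$ for $A\ne B$ in $M$, and $\kappa_B(B,z)=0$.

Let $\mc P$ be the set of Borel probability laws of sequences $(A_t,z_t)_{t\ge1}\in(M\times Z)^{\N}$ under which each $z_t$ has law $\nu$ and is independent of $(A_1,z_1,\dots,z_{t-1},A_t)$. These conditions say that $\E_P[f\,g(z_t)]=\E_P[f]\int g\,d\nu$ for all continuous $g$ and all continuous functions $f$ of the earlier coordinates. So $\mc P$ is weakly closed, and hence compact. For $B\in M$ put
\[
J_B(P)=\sum_{t\ge1}\E_P\prod_{i=1}^t\kappa_B(A_i,z_i).
\]
The blind run of any learner, with $z_t=\iota(x_t)$, has a law $P\in\mc P$. (Its queries are measurable as maps into $M$, since each $\rho(A_t,D_n)$ is measurable by Fubini's theorem.) By \eqref{eq:blind} and Fubini's theorem, its cost on $B$ is $J_B(P)$.

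We claim that $J_B$ is lower semicontinuous on $\mc P$. The functions
\[
g_n(A,z)=\frac{|a(A,z)-a(B,z)|}{\max\{\rho(A,B),1/n\}}
\]
take values in $[0,n]$ and increase to $\kappa_B$. The map $A\mapsto g_n(A,\cdot)$ is continuous from $M$ to $L^1(\nu)$, so its image is compact. Let $g_{n,m}(A,\cdot)$ be the conditional expectation of $g_n(A,\cdot)$ given the first $m$ coordinates, set to $0$ on null cylinders. Then $g_{n,m}$ is continuous on $M\times Z$ with values in $[0,n]$. These conditional expectations are contractions of $L^1(\nu)$ that converge pointwise to the identity, so they converge uniformly on compact sets. Thus, for fixed $n$,
\[
\delta_m=\sup_{A\in M}\|g_n(A,\cdot)-g_{n,m}(A,\cdot)\|_{L^1(\nu)}\longrightarrow0 .
\]
Under any $P\in\mc P$, the point $z_i$ has law $\nu$ and is independent of $A_i$. Replacing one factor at a time gives
\[
\Bigl|\E_P\prod_{i\le t}g_n(A_i,z_i)-\E_P\prod_{i\le t}g_{n,m}(A_i,z_i)\Bigr|\le t\,n^{t-1}\delta_m .
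\]
So $P\mapsto\E_P\prod_{i\le t}g_n(A_i,z_i)$ is a uniform limit of continuous functions on $\mc P$. By monotone convergence, $J_B$ is a supremum of finite sums of such functions, which proves the claim.

The sets $\{P\in\mc P\mid J_B(P)\le b+\epsilon\}$, for $B\in M$ and $\epsilon>0$, are therefore closed. By the definition of $b$ they have the finite intersection property. Hence one $P\in\mc P$ has $J_B(P)\le b$ for every $B$.

For each $B$ there is a $t$ with $P(A_t=B)>0$, since otherwise every term of $J_B(P)$ would be $1$. So $M$ is countable. Fix a concept representing each point of $M$, and let the learner draw $A_t$ from its conditional law under $P$ given $A_1,\iota(x_1),\dots,A_{t-1},\iota(x_{t-1})$. This learner uses countably many queries, so it meets our measurability requirement. Its blind run has law $P$, and so its cost on every target is at most $b$.
\end{proof}

\section{Learnability and stability}\label{sec:stable}

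Completeness depends on $\mu$. In this section we find the combinatorial condition under which learning is possible for every $\mu$.

\begin{defn}
The class $\mc C$ is \emph{countably saturated} if the following holds for every countable $S\subseteq X$ and every $f:S\to\{0,1\}$. If each finite restriction of $f$ extends to a concept of $\mc C$, then so does $f$.
\end{defn}

By compactness, every class that is closed in $\{0,1\}^X$ is countably saturated.

\begin{thm}\label{thm:char}
For every class $\mc C$, the following are equivalent.
\begin{enumerate}
\item $Q(\mc C,\mu)<\infty$ for every probability measure $\mu$.
\item $\mc C$ has finite Littlestone dimension and is countably saturated.
\item $R(\mc C)<\infty$, and for every $\mu$ some deterministic learner has cost at most $R(\mc C)$ on every target.
\end{enumerate}
\end{thm}

The bound in (1) may depend on $\mu$. So to prove that finite dimension is necessary, we must combine arbitrarily hard finite problems into one distribution.

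\begin{proof}
Clearly (3) implies (1).

Assume (2) and fix $\mu$. By Theorem~\ref{thm:upper}, (3) follows once $\mc C$ is shown to be complete. Let $(B_n)$ be Cauchy. Passing to a subsequence, it converges to a measurable set $H$, both in $\rho$ and pointwise on a set $X_0$ of full measure. Take the sets $Y_i$ of Lemma~\ref{lem:atoms}. After removing a null set from $X_0$, we may assume that $H$ has a constant value $h_i$ on each $Y_i\cap X_0$.

We claim that there is a finite $S_i\subseteq Y_i\cap X_0$ such that every concept $A$ equal to $h_i$ on $S_i$ has $A^*(i)=h_i$. If not, choose points $y_j\in Y_i\cap X_0$ and concepts $A_j$ alternately, as follows. Let $y_j$ be a point at which $A_1,\dots,A_{j-1}$ all equal $1-h_i$. Let $A_j$ equal $h_i$ on $y_1,\dots,y_j$ and have $A_j^*(i)=1-h_i$. The last condition ensures that almost every point of $Y_i$ can serve as $y_{j+1}$. Now $A_k(y_j)=h_i$ exactly when $j\le k$. Complementing all concepts does not change the dimension, so for either value of $h_i$ this contradicts Fact~\ref{fact:order}.

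The set $S=\bigcup_iS_i$ is countable. On each of its finite subsets, $H$ agrees with $B_n$ for large $n$. By saturation some $A\in\mc C$ agrees with $H$ on $S$. Then $A^*(i)=h_i$ for all $i$, so $\rho(A,H)=0$ and $A$ is a limit of $(B_n)$.

It remains to show that (1) implies (2). Suppose first that saturation fails for $f$ on $S=\{x_1,x_2,\dots\}$. Let $\mu=\sum_j2^{-j}\delta_{x_j}$, and let $B_n\in\mc C$ agree with $f$ on $x_1,\dots,x_n$. The sequence $(B_n)$ is Cauchy, and any limit of it extends $f$. So $\mc C$ is not complete, and $Q(\mc C,\mu)=\infty$ by Lemma~\ref{lem:incomplete}.

Suppose next that $\Ldim(\mc C)=\infty$. We build a list of points in stages, starting from $\mc V_0=\mc C$. At stage $k\ge1$, the class $\mc V_{k-1}$ has infinite dimension and its members agree on the points listed so far. By Fact~\ref{fact:order}, choose
\[
\mc F_k=\{B_0,\dots,B_{2^k-1}\}\subseteq\mc V_{k-1}\quad\text{and}\quad y_1,\dots,y_{2^k-1}\quad\text{with}\quad y_j\in B_i\Leftrightarrow j\le i .
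\]
These points split $\mc V_{k-1}$, so they are new. Append them in decreasing order of the largest power of $2$ dividing $j$, breaking ties arbitrarily. They cut $\mc V_{k-1}$ into finitely many pieces; let $\mc V_k$ be a piece of infinite dimension. Write the whole list as $x_1,x_2,\dots$ and put $\mu=\sum_j2^{-j}\delta_{x_j}$.

Fix $k$ and any $A\in\mc C$. Let $G_j$ be the set of members of $\mc F_k$ that agree with $A$ on $x_1,\dots,x_j$. By our choice of order, a nonempty $G_j$ is a dyadic interval $\{B_i\mid a2^s\le i<(a+1)2^s\}$. So the decreasing sequence $G_0,G_1,\dots$ changes at most $k+1$ times. For $B\in\mc F_k$ with $\rho(A,B)>0$, let $j(B)$ be the least $j$ with $x_j\in\Delta(A,B)$. We have shown that $j(B)$ takes at most $k+1$ values. Since $\rho(A,B)\ge2^{-j(B)}$,
\[
\lambda_B(A,x_i)\le2^{j(B)}\,\one\{i\ge j(B)\},
\]
and the sum of the right side against the weights $2^{-i}$ is $2$. Hence Lemma~\ref{lem:dom} applies to $\mc F_k$ with $r=0$ and $K=2k+2$. For every $t$ there is a $k$ with $2^k\ge2t(2k+2)^t$, so $Q(\mc C,\mu)=\infty$.
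\end{proof}

The instances of a formula $\phi(x;y)$ in an $\aleph_1$-saturated structure form a countably saturated class. That class has finite Littlestone dimension exactly when $\phi$ is stable \citep{CF19}. It is therefore learnable from random counterexamples under every distribution if and only if $\phi$ is stable. For example, the complex field is stable and $\aleph_1$-saturated. So the bound $2\Ldim$ holds for the zero sets in $\mathbb C^n$ of the polynomials of degree at most $k$, under every Borel probability measure.

\section{Equivalence queries with random targets}\label{sec:targets}

Following \citet[Section~3]{CFR}, suppose now that the target is drawn from a known distribution $\tau$ on $\mc C$. We assume only that the sets $\{B\in\mc C\mid\rho(A,B)=0\}$ are $\tau$-measurable. The class need not be countable or complete.

\begin{thm}\label{thm:targets}
If $\Ldim(\mc C)<\infty$, then for all $\mu$ and $\tau$ some learner receives at most $R(\mc C)\le2\Ldim(\mc C)$ counterexamples in expectation.
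\end{thm}

The learner is the posterior sampling algorithm of \citet{Bhatia}, who proved the bound $O(\log|\mc C|)$ for it.

\begin{proof}
Pass to the countable class $\mc C^*$ of Lemma~\ref{lem:atoms}. In each round, draw the query $A$ from the conditional law of the target $B$ given the transcript. Given the transcript, $A$ and $B$ are independent, identically distributed members of the version space $\mc V$. The law of the counterexample $i$ is symmetric in $A$ and $B$. By \eqref{eq:u}, the conditional expected drop in $R(\mc V)$ is
\[
\E\bigl[\one\{A\ne B\}\,u_{\mc V}(B,i)\bigr]=\tfrac12\,\E\bigl[\one\{A\ne B\}\,(u_{\mc V}(A,i)+u_{\mc V}(B,i))\bigr]\ge\Pr(A\ne B).
\]
Now apply Lemma~\ref{lem:drop}.
\end{proof}

The bound $2\Ldim$ cannot be lowered in any dimension, either here or in Theorem~\ref{thm:upper}. Let $\mc C$ be the $d$-element subsets of $\{1,\dots,n\}$ with $n\ge 2d$, so that $\Ldim(\mc C)=d$, and let $\mu$ and $\tau$ be uniform. Each counterexample lies in the target with conditional probability exactly $1/2$. Call a query \emph{lucky} if it contains a point of the target that has not yet been returned. Until a lucky query occurs, the unreturned points of the target are uniform among the points appearing in no query or answer. So for fixed $t$, a lucky query occurs in the first $t$ rounds with probability at most $td^2/(n-t(d+1))$, which tends to $0$ as $n\to\infty$. Without one, $N\ge\min\{W,t\}$, where $W$ is the time of the $d$-th head in a sequence of fair tosses. Since $\E W=2d$, every learner has cost at least $2d-o(1)$.

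\section{Symmetric teachers and limit concepts}\label{sec:sym}

In this section $X$ and $\mc C$ are countable.\footnote{As we saw in Lemma~\ref{lem:atoms}, on a countable domain every class of finite Littlestone dimension is countable.} The teacher accepts exactly when the query equals the target, and the target is fixed in advance.\footnote{\citet{BLMMN} also allow the teacher to accept early or to change the target consistently. We do not consider those variants.}

\begin{defn}[\citealp{BLMMN}]
A \emph{symmetric teacher} assigns a distribution on $\Delta(A,B)$ to each sequence of earlier queries and each unordered pair $\{A,B\}$ of distinct concepts. It draws its counterexample from this distribution when one member of the pair is the query and the other is the target.
\end{defn}

Let $\Qsym(\mc C)$ be the supremum, over symmetric teachers, of the infimum of the worst-case costs of randomized learners that know the teacher. Let $\mc C'$ be the set of accumulation points of $\mc C$ in $\{0,1\}^X$. That is, $H\in\mc C'$ if on each finite subset of $X$, infinitely many concepts agree with $H$. The set $\mc C'$ is closed, and it is empty exactly when $\mc C$ is finite.

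\begin{defn}
An \emph{adversary} for $H\in\mc C'$ is a function $\alpha$ that assigns a point of $\Delta(A_t,H)$ to each finite sequence $(A_1,\dots,A_t)$ of concepts with $A_t\neq H$. For a randomized learner $L$ with queries in $\mc C$, let $N(L,H,\alpha)\le\infty$ be the number of queries it makes against $\alpha$, up to and including the first query equal to $H$. Put
\[
q(\mc C)=\inf_L\ \sup_{H\in\mc C',\ \alpha}\E\,N(L,H,\alpha),
\]
with $q(\mc C)=0$ when $\mc C$ is finite.
\end{defn}

Note that $q(\mc C)\ge1$ if $\mc C$ is infinite, and $q(\mc C)=\infty$ if $\mc C'\not\subseteq\mc C$. The number $q(\mc C)$ is the randomized version of the ordinary equivalence query complexity of $\mc C'$ with hypotheses from $\mc C$. The deterministic version, for general pairs of classes, is studied by \citet{CF20} and \citet{HLM}.

\begin{thm}\label{thm:sym}
Write $q=q(\mc C)$ and $R=R(\mc C)$. Then
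\[
\max\{q,R/2\}\ \le\ \Qsym(\mc C)\ \le\ q+R+2\sqrt{q(R+1)} .
\]
In particular $\Qsym(\mc C)=\Theta(\Ldim(\mc C)+q(\mc C))$, with absolute constants.
\end{thm}

The tree teacher and the one-round minimax argument below are those of \citet{BLMMN}, adapted to $R$. The parts concerning $q$ are new. For the lower bound, the concepts near $H$ let one symmetric teacher imitate every adversary for $H$. For the upper bound, a learner searching for a limit point either finds the target or receives a counterexample that confines it to a finite set.

\begin{proof}
Identify $X$ with an initial segment of $\N=\{1,2,\dots\}$, possibly all of it.

\medskip\noindent\emph{The lower bound $R/2$.}
Fix a shattered tree. Every concept follows a branch of it. For a pair following different branches, let the teacher return the label of the node where they diverge. For any other pair it returns the least point of difference. Choose a witness for each branch, and let the target be the witness of a branch chosen by fair tosses.

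Consider a learner of finite cost, and condition on the target passing through an internal node $v$. Almost surely some query passes through $v$. Before the first such query, the answers do not depend on the tosses at or below $v$. So with probability $1/2$ that query diverges from the target at $v$. A query diverges at no more than one node. Summing over $v$, the average cost is at least half the expected branch length.

\medskip\noindent\emph{The lower bound $q$.}
We may assume that $\mc C=\{C_1,C_2,\dots\}$ is infinite. If $\mc C'\subseteq\mc C$, let $\mc H=\mc C'$. Otherwise let $\mc H$ consist of one element of $\mc C'\setminus\mc C$. A \emph{script} is a triple $(H,n,\beta)$, where $H\in\mc H$ and $\beta$ is the restriction of an adversary for $H$ to sequences of length at most $n$ from $\{C_1,\dots,C_n\}$. There are countably many scripts, and each $\beta$ has finite range. Going through them in order, assign to each script a concept that has not been assigned before, lies outside $\{C_1,\dots,C_n\}$, and agrees with $H$ on the range of $\beta$. This is possible because $H\in\mc C'$.

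Now define the teacher. Given earlier queries $A_1,\dots,A_{t-1}$ and a pair $\{A,B\}$, name the pair so that $B$ comes later in the enumeration. If $B$ is assigned to a script $(H,n,\beta)$ and $\beta(A_1,\dots,A_{t-1},A)$ is defined, return that point. It lies in $\Delta(A,B)$ because $B$ agrees with $H$ there. Otherwise return the least point of $\Delta(A,B)$. This teacher is symmetric.

Fix a learner $L$, some $H\in\mc H$, and an adversary $\alpha$ for $H$. Let $N_n$ be the largest $t\le\min\{n,N(L,H,\alpha)\}$ such that the first $t$ queries against $\alpha$ lie in $\{C_1,\dots,C_n\}$. Let $B$ be the concept assigned to the script obtained by restricting $\alpha$ at level $n$. Run $L$ with the same seed against our teacher, with target $B$. By induction its first $N_n$ queries are the same as against $\alpha$, and none of them is $B$. So its cost on $B$ is at least $\E N_n$, which increases to $\E N(L,H,\alpha)$ as $n\to\infty$. If $\mc H=\mc C'$, the supremum of this over $H$ and $\alpha$ is at least $q$. In the other case $N(L,H,\alpha)=\infty$.

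\medskip\noindent\emph{The upper bound.}
Assume that $q$ and $R$ are finite, and fix a symmetric teacher. We first describe a \emph{minimax query} for a finite list $\mc E\subseteq\mc C$. Let $\mc V$ be the version space in the whole of $\mc C$. For $A,B\in\mc E\cap\mc V$, put $g(A,A)=0$ and
\[
g(A,B)=\E_x[u_{\mc V}(B,x)]-1\qquad(A\ne B),
\]
where $x$ has the teacher's current distribution for $\{A,B\}$. By \eqref{eq:u}, $g(A,B)+g(B,A)\ge0$. So $g$ has nonnegative mean whenever $A$ and $B$ are drawn independently from the same distribution. By the minimax theorem there is a distribution $p$ on $\mc E\cap\mc V$ with $\E_{A\sim p}\,g(A,B)\ge0$ for all $B\in\mc E\cap\mc V$. A minimax query is a draw from $p$, or an arbitrary concept if $\mc E\cap\mc V$ is empty.

If the target is in $\mc E$, a minimax query satisfies the hypothesis of Lemma~\ref{lem:drop}. Taking $\mc E=\mc C$ settles the case where $\mc C$ is finite.

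Let $\mc C$ be infinite, so that $X=\N$ and $\emptyset\ne\mc C'\subseteq\mc C$. For $j\ge0$ put
\[
\mc E_j=\{B\in\mc C\mid\text{no }H\in\mc C'\text{ agrees with }B\text{ on }\{1,\dots,j\}\}.
\]
These sets increase with $j$, and $\mc E_0=\emptyset$. Their union is $\mc C\setminus\mc C'$ because $\mc C'$ is closed. Each is finite: an infinite $\mc E_j$ would have an accumulation point, which would lie in $\mc C'$ and agree with some member of $\mc E_j$ on $\{1,\dots,j\}$.

Fix $\eta>0$ and $0<\epsilon<1$, and choose $L$ with $\E N(L,H,\alpha)\le q+\eta$ for all $H\in\mc C'$ and all $\alpha$. Our learner keeps the list $\mc E=\mc E_j$, where $j$ is the largest counterexample so far, initially $0$. In each round it tosses a fresh coin. With probability $\epsilon$ it makes a minimax query for $\mc E$. Otherwise it makes the next query of $L$, which sees only the answers to its own queries.

Fix the target $B$. Let $\sigma$ be the first round at whose end either the teacher has accepted or $B\in\mc E$. If $B\in\mc C'$, put $H=B$. Otherwise let $j$ be largest with $B\notin\mc E_j$, and choose $H\in\mc C'$ agreeing with $B$ on $\{1,\dots,j\}$. In that case $B$ enters the list as soon as a counterexample exceeds $j$. In both cases:
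\begin{itemize}
\item every counterexample before round $\sigma$ is a point at which $B$ and $H$ agree;
\item the query $H$ is not made before round $\sigma$, since it would be accepted or answered by a point of $\Delta(H,B)$.
\end{itemize}

Fix all randomness except the seed of $L$, including that of the teacher. The interaction through the $t$-th query of $L$ is then a function of the first $t$ queries of $L$. Let $\alpha(A_1,\dots,A_t)$ be the answer to $A_t$ when this query occurs before round $\sigma$, and any point of $\Delta(A_t,H)$ otherwise. By the first observation, $\alpha$ is an adversary for $H$, and it does not depend on the seed. By the second, $L$ makes at most $N(L,H,\alpha)$ queries in rounds $1,\dots,\sigma$. The event $\{\sigma\ge t\}$ is decided before the $t$-th coin is tossed, so the expected number of these queries is $(1-\epsilon)\E\sigma$. Hence
\[
\E\sigma\le\frac{q+\eta}{1-\epsilon}.
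\]

If the interaction continues after round $\sigma$, the target stays in $\mc E$. By Lemma~\ref{lem:drop}, the minimax queries after round $\sigma$ receive at most $R$ counterexamples in expectation, and at most one of them is accepted. The expected number of rounds after $\sigma$ is therefore at most $(R+1)/\epsilon$. The last round has no counterexample, so the cost is at most
\[
\frac{q+\eta}{1-\epsilon}+\frac{R+1}{\epsilon}-1 .
\]
Take $\epsilon=\sqrt{R+1}/(\sqrt q+\sqrt{R+1})$ and let $\eta\to0$. This gives $(\sqrt q+\sqrt{R+1})^2-1$, which is the stated bound.
\end{proof}

The term $q$ is needed even for closed classes of small dimension. On distinct points $p_k$, $a_{k,i}$ and $b_{k,i,n}$, where $k,n\in\N$ and $1\le i\le k$, let $\mc C$ consist of the sets
\[
\emptyset,\qquad\{p_k,a_{k,i}\},\qquad\{p_k,a_{k,i},b_{k,i,n}\}.
\]
A sequence of distinct concepts has a subsequence along which either $k\to\infty$, or $(k,i)$ is fixed and $n\to\infty$. So $\mc C'$ consists of the sets of the first two kinds, and $\mc C$ is closed. No concept has more than three points, so $\Ldim(\mc C)\le3$. By Theorem~\ref{thm:char}, $Q(\mc C,\mu)\le6$ for every $\mu$.

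Now fix $k$ and take $H=\{p_k,a_{k,i}\}$ with $i$ uniform. An adversary can answer $p_k$ to any query that omits it, and $a_{k,i'}$ to any query containing $a_{k,i'}$ with $i'\ne i$. Each query then tests at most one value of $i$, so at least $(k+1)/2$ queries are needed on average. Thus $q(\mc C)=\infty$, and against the single symmetric teacher built above from scripts, no learner for $\mc C$ has bounded cost.

\end{document}
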